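# Discriminative Optimization Can Be More Robust Than Every Penalty Function: Sharp Rates for Planar Residuals with Gaussian Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discriminative Optimization (DO) follows a learned vector field on the residuals, and this field need not be the gradient of a penalty function. Its inventors speculated that this freedom might account for its robustness. We prove that the freedom can increase robustness, and we determine by how much. In our model, the residuals are planar and affine, the Jacobians are Gaussian, there are infinitely many measurements, and an adversary supplies $\rho$ corrupted observations per inlier. A penalty is any Borel function of the residual with polynomial growth, convex or not. *(i)* A penalty that is tuned to the noise law and minimized globally can match the accuracy of a DO field at an outlier ratio of order $\rho/\log(1/\rho)$. For some laws, no larger order is possible. *(ii)* If one penalty must serve for all noise laws, it can match the field within a factor of two at a ratio of order $\rho^2$. For one explicit field, the exponent 2 cannot be lowered. *(iii)* If the descent direction must point toward the solution, then for small fixed $\rho$ no Lipschitz penalty matches that field on all noise laws at any positive ratio. The separating noise laws are specially constructed from a Cantor measure.

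**Index Terms:** Optimization, robust estimation, gradient methods, supervised learning, computer vision.

## 1 Introduction

An estimation problem in computer vision usually comes with residuals $\mathbf g_j(x)$ that should be small at the correct parameters. The customary method chooses a penalty $\varphi$ and minimizes $\sum_j\varphi(\mathbf g_j(x))$. Two things can go wrong: *(i)* outliers can displace the minimum, and *(ii)* a local search can fail to reach it.

Vongkulbhisal, De la Torre, and Costeira [1] introduced DO to avoid choosing $\varphi$. In the formula for the gradient, they replace $\nabla\varphi$ by a vector field $\psi$ learned from examples. They prove that training converges when a suitable penalty exists. In their conclusion, they suggest that the robustness of DO may come from its relation to variational inequalities, where the field need not be a gradient. This leaves a basic question open: is DO only a convenient way to find a good penalty, or can it do something that no penalty can?

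Consider estimating a planar rotation and scale from point matches, with Gaussian source points. Each residual is a vector in the image plane. We will see that the inliers pull toward the solution only through the divergence of $\psi$, while the damage done by outliers depends on the extreme values of $\psi$. A divergence-free component thus contributes no signal, but it can make the field smaller without weakening it.

In this work, we measure this effect in the model of Sec. 3, which has affine planar residuals, Gaussian Jacobians, and infinitely many measurements. Suppose a field attains some accuracy at a small outlier ratio $\rho$. The table gives the largest ratio at which a penalty can always attain comparable accuracy.

| Requirement on the penalty | Outlier ratio | Result |
|---|---|---|
| Tuned to one noise law, minimized globally | order $\rho/\log(1/\rho)$ | Thm. 1 |
| The same for all noise laws, minimized globally | $\rho^{2-o(1)}$ | Thm. 2 |
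| The same for all noise laws, Lipschitz, with descent toward the solution | none | Thm. 3 |

One explicit field gives all three separations. The first two hold against every Borel penalty of polynomial growth, even with an oracle for its global minimum.

## 2 Related Works

### 2.1 Penalty functions and robustness

We measure robustness by worst-case bias under contamination, following Huber [2]. Optimal bounded-influence estimators are commonly defined by estimating equations [3], so non-gradient fields have a long history in statistics. Our outliers may depend on the Jacobian, as in the response contamination model of [4]. For scalar residuals, [5] studies how to learn the most efficient convex penalty.

### 2.2 Learning search direction

DO descends from cascaded pose regression [6] and the supervised descent method [7]. Theory for learned iterations often shows that they recover a known algorithm, such as approximate message passing [8]. Estimators based on variational inequalities [9], [10] can be tractable when the likelihood is nonconvex. These works do not compare against all penalties.

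The closest result that we know is the efficiency gap of Dimitriadis, Fissler, and Ziegel [11]. For certain vector-valued functionals, the best estimating equation has a smaller asymptotic variance than the best consistent M-estimator. There, consistency severely restricts the loss. In our model, every convex penalty has a minimum at the ground truth when there are no outliers. Our gap concerns robustness, is unbounded, and also applies to biased and discontinuous penalties.

The underlying analytic fact is that the gradient part of a bounded field can be unbounded. It is related to Ornstein's non-inequalities and their multiscale constructions [12], [13]. Using a Cantor set to force singular integrals to grow goes back at least to Garnett [14]. Our task is to realize this growth with probability laws on which the field works at every distance from the solution.

## 3 Discriminative Optimization (DO)

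In this section, we specify the problem instances and the two measures of accuracy. Throughout, $G=(G_1,G_2)$ is standard normal in $\mathbb R^2$, and $\gamma_t$ is the law of $\sqrt t\,G$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.1 Problem instances

Let $x_*\in\mathbb R^p$ be the ground truth and write $e=x-x_*$. The Jacobian is a random matrix $A\in\mathbb R^{2\times p}$ such that $Ae\sim N(0,|e|^2I)$ for every $e$. This covers independent standard normal entries. It also covers the example in Sec. 1, where $A$ is multiplication by a complex Gaussian number.

An inlier has residual $Ae+w$, where $w$ is independent of $A$ and has *noise law* $P$. An outlier has residual $Ae+z$, where an adversary chooses the conditional law of $z$ given $A$. Both $w$ and $z$ have finite moments of all orders. There are $\rho$ outliers per inlier.

A *field* is a bounded, nonconstant Borel map $\psi:\mathbb R^2\to\mathbb R^2$. A *penalty* is a Borel function $\varphi:\mathbb R^2\to\mathbb R$ of at most polynomial growth. They define the update and the cost
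$$F(e)=\mathbb E[A^\top\psi(Ae+w)]+\rho\,\mathbb E[A^\top\psi(Ae+z)],$$
$$\Phi(e)=\mathbb E\,\varphi(Ae+w)+\rho\,\mathbb E\,\varphi(Ae+z).$$

**Definition 1** (Error of a penalty). $\operatorname{err}_\varphi(P,\rho)$ is the supremum of $|e|$ over all outlier laws and all global minimizers $e$ of $\Phi$. It is infinite if some outlier law leaves $\Phi$ without a minimizer.

**Definition 2** (Margin and radius of a field). Let $\omega(\psi)=\mathbb E\sup_rG\cdot\psi(r)$. The *margin* at distance $a>0$ and the *radius* are
$$M_\psi(P,a)=\frac{\mathbb E[G\cdot\psi(w+aG)]}{\omega(\psi)},\qquad
\operatorname{rad}_\psi(P,\rho)=\sup\big(\{0\}\cup\{a:M_\psi(P,a)\le\rho\}\big).$$

Taking the infimum over outlier laws gives, for $e\ne0$,
$$\inf\, e\cdot F(e)=|e|\,\omega(\psi)\big(M_\psi(P,|e|)-\rho\big).\tag{1}$$
Outside the radius, the update therefore satisfies the strict monotonicity-at-a-point inequality of [1], whatever the outliers are. We will use the implication
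$$M_\psi(P,a)\ge\lambda\min(a,\ell)\ \text{ for all }a
\quad\Longrightarrow\quad
\operatorname{rad}_\psi(P,\rho)\le\rho/\lambda\ \text{ for }\rho<\lambda\ell.\tag{2}$$

### 3.2 DO framework

DO iterates $x_{t+1}=x_t-\mathbf D_{t+1}\mathbf h(x_t)$, where $(\mathbf D_t)$ is a sequence of update maps (SUM). Training chooses each map in turn to minimize the total squared error after that step. We assume that the features *represent* $\psi$, meaning that $\hat{\mathbf D}\mathbf h=F$ on every instance for one fixed $\hat{\mathbf D}$. The undiscretized features of [1, Sec. 5.1] represent every field.

**Proposition 1** (DO attains the radius). *Suppose the features represent $\psi$.*

*(i) With $\mathbf D_t=\hat{\mathbf D}/t$, we have $\limsup_t|e_t|\le\operatorname{rad}_\psi(P,\rho)$ on every instance and from every initialization.*

*(ii) Take $N$ training instances with noise law $P$, ratio $\rho$, and arbitrary outliers and initializations. If the margin bound in (2) holds, then unregularized least-squares training gives*
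$$\limsup_{t\to\infty}\frac1N\sum_{i=1}^N\min(|e^{(i)}_t|,\ell)\le\rho/\lambda .$$

All proofs are in the appendix.

## 4 Theoretical Analysis of DO

For scalar residuals, an antiderivative of $\psi$ gives $\nabla\Phi=F$, so a penalty can always match the field. We now show what changes in the plane. The field $\psi^*$ used below is defined in Sec. 5 and depends on no parameter.

### 4.1 Penalties tuned to the noise

**Theorem 1 (Logarithmic gap).**

*(i) Let $\psi$ be a field, $P$ a noise law, $0<\rho\le1$, and $b>\operatorname{rad}_\psi(P,\rho)$. There is a bounded smooth penalty with $\operatorname{err}_\varphi(P,\rho')\le b$ for all $\rho'\le c\rho/\log(2/\rho)$.*

*(ii) For every sufficiently small $\rho$, there is a noise law $P$ with a smooth density such that*
$$\operatorname{err}_\varphi(P,\rho)\ge c\rho\ \text{ for every penalty }\varphi,\qquad
M_{\psi^*}(P,a)\ge c\log(1/\rho)\min(a,\rho)\ \text{ for all }a>0.$$
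*The margin bound also holds for a field that is constant on the cells of a finite grid.*

On this law, (2) shows that DO is more accurate than every penalty by a factor of order $\log(1/\rho)$. At equal accuracy it tolerates more outliers by the same factor, and part (i) shows that this gain in tolerance is the largest possible. By the last sentence and Prop. 1(ii), least-squares training with a finite residual histogram attains the improved accuracy in truncated mean on its training set.

### 4.2 One penalty for all noise laws

A penalty is normally chosen before the noise is known. We next ask whether a single penalty can replace a given field on all noise laws.

**Theorem 2 (Quadratic gap).**

*(i) For every field $\psi$ and $0<\rho\le1$, there is a Hölder continuous penalty such that*
$$\operatorname{err}_\varphi(P,\rho')\le2\operatorname{rad}_\psi(P,\rho)\quad\text{for all }P\text{ and all }\rho'\le c\rho^2.$$

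*(ii) For every $\eta>0$, there is $c_\eta>0$ with the following property. For every penalty $\varphi$ and $0<\rho'\le1$, there are a noise law $P$ and a length $\ell>0$ such that*
$$\operatorname{err}_\varphi(P,\rho')\ge c_\eta(\rho')^{\eta}\,\ell,\qquad
M_{\psi^*}(P,a)\ge c\sqrt{\rho'}\,\min(a/\ell,1)\ \text{ for all }a>0.$$

By (2), the law in (ii) satisfies
$$\operatorname{err}_\varphi(P,\rho')\ge c\,c_\eta\frac{(\rho')^{1/2+\eta}}{\rho}\operatorname{rad}_{\psi^*}(P,\rho)\qquad\text{whenever }\rho<c\sqrt{\rho'}.$$
If $\rho'=\rho^\beta$ with $0<\beta<2$, this factor diverges as $\rho\to0$ for small $\eta$. The exponent in (i) is thus optimal. At equal outlier ratios, every penalty is worse than $\psi^*$ on some law by a factor of at least $\rho^{-1/2+o(1)}$.

### 4.3 Relation to gradient descent

Finally, we hold the gradient of the penalty to the standard of Definition 2.

**Theorem 3 (Unbounded gap for descent).** *For every Lipschitz, non-affine penalty $\varphi$ and every $\rho'>0$, there are a noise law $P$ and a length $\ell>0$ such that*
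$$\operatorname{rad}_{\nabla\varphi}(P,\rho')\ge c\ell,\qquad M_{\psi^*}(P,a)\ge c\min(a/\ell,1)\ \text{ for all }a>0.$$

The constants do not depend on $\rho'$. For any prescribed factor, there is therefore a fixed $\rho>0$ such that no gradient field comes within that factor of $\operatorname{rad}_{\psi^*}(P,\rho)$ on all laws, however few outliers it faces.

## 5 Designing the Field

Let $X=\sum_{i\ge1}\xi_i5^{-i}$ and $Y=\sum_{i\ge1}\xi_i'5^{-i}$. The digits are independent, with $\xi_i$ uniform on $\{-1,1\}$ and $\xi_i'$ uniform on $\{-1,0,1\}$. Let $\mu$ be the law of $(X,Y)$, and let $d(u)$ be the distance from $u\in\mathbb R$ to the support of $X$. Define
$$\psi^*(r_1,r_2)=\Big(d'(r_1),\ \sum_{j\ge0}\chi_j(r_1)\cos(2\pi5^jr_2)\Big),\qquad
\chi_j=\mathbf 1\{5^{-j-1}<d\le5^{-j}\},$$
with $d'=0$ where the derivative does not exist. The $\chi_j$ have disjoint supports, so $|\psi^*|\le\sqrt2$ and $\omega(\psi^*)\le2$.

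The following informal picture guides the proofs. The first component supplies a positive margin at all scales. The second is bounded, but a penalty that reproduces its divergence gains a fixed amount of slope at each scale near the support of $\mu$. To keep its slope finite, the penalty must fade toward coarse scales at some rate $\delta$, which leaves a slope of order $1/\delta$. Fading perturbs the margin by about $\delta$, so $\delta$ can be at most of order $\rho$. A signal of size $\rho$ then faces a slope of size $1/\rho$, which explains the square.

## 6 Conclusion and Discussions

We showed that a DO update can be more robust than any penalty on the residuals. In our model, the worst-case loss in outlier tolerance is logarithmic for a tuned penalty, quadratic for a universal one, and unbounded for universal gradient descent.

The separating laws are artificial, so the size of the effect on image data remains unknown. We compare against costs of the form used in [1], which excludes penalties that estimate a scale from the data or weight measurements by their Jacobians. Thms. 2 and 3 concern the fixed SUM of Prop. 1(i). Our guarantee for least-squares training covers one noise law at a time. Finitely many measurements, general Jacobians, and the exact subpolynomial factor in Thm. 2 are left open.

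## Appendix A: Proofs for Theoretical Results

We use the following minimax theorem [15]. Let $\mathcal X$ be compact and convex and $\mathcal Y$ convex. If $f$ is affine in each variable and continuous on $\mathcal X$, then $\max_{\mathcal X}\inf_{\mathcal Y}f=\inf_{\mathcal Y}\max_{\mathcal X}f$.

Since $\mathbb E\max(G\cdot v,G\cdot v')=|v-v'|/\sqrt{2\pi}$, the range of a field has diameter at most $\sqrt{2\pi}\,\omega(\psi)$.

### A.1 Proof of Prop. 1

(i) The update $F$ is bounded, and
$$|e_t|^2=|e_{t-1}|^2-\tfrac2t\,e_{t-1}\cdot F(e_{t-1})+O(t^{-2}).$$
Assume the radius is finite. By (1), the middle term is negative outside the ball of that radius, so the iterates are bounded. The margin is continuous in $a>0$, so $e\cdot F(e)$ has a positive lower bound on each compact annulus outside the ball. Since $\sum1/t=\infty$, the iterates enter every neighborhood of the ball infinitely often. Since $\sum t^{-2}<\infty$, the sizes of their excursions from that neighborhood tend to zero.

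(ii) As in [1], we compare the learned map with the best multiple of $\hat{\mathbf D}$. Each step reduces the total squared error by at least $(\sum_ie^{(i)}\cdot F^{(i)})^2/\sum_i|F^{(i)}|^2$. The denominator is bounded, so $\sum_ie^{(i)}\cdot F^{(i)}\to0$.

Let $y_t$ be the mean in the statement. When $y_t>\rho/\lambda$, (1) and Chebyshev's sum inequality give
$$\frac1N\sum_ie^{(i)}\cdot F^{(i)}\ge\omega(\psi)\,y_t(\lambda y_t-\rho).$$
Hence $\limsup y_t\le\rho/\lambda$. ∎

### A.2 Proofs of Thm. 1(i) and Thm. 2(i)

Normalize $\omega(\psi)=1$. Put $Q_s=\operatorname{div}(\gamma_s*\psi)$ and $Q(s)=\int Q_s\,dP$. Gaussian integration by parts gives $M_\psi(P,a)=aQ(a^2)$ and
$$|Q_s|\le s^{-1/2},\qquad|\nabla Q_s|\le Cs^{-1},\qquad|Q'(s)|\le Cs^{-3/2}.\tag{3}$$

*Proof of Thm. 1(i).* Let $R=2b/\rho$. For a nonnegative measure $m$ on $[b^2,R^2]$ of mass at most $R^2/b^2$, set $\varphi=-\int Q_s\,m(ds)$. By (3), at ratio $\rho'$ and $|e|=a$,
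$$\Phi(e)-\Phi(0)\ge\Gamma(m,a):=\int\Big[Q(s)-Q(s+a^2)-C\rho'\min\Big(\frac as,\frac1{\sqrt s}\Big)\Big]m(ds).$$

Let $\pi$ be a finitely supported probability on $[b,\infty)$, and draw $a_1,a_2,\dots$ independently from $\pi$. Put $s_0=b^2$ and $s_{n+1}=s_n+a_{n+1}^2$, and let $T$ be the first index with $s_T>R^2$. The measure $m=\mathbb E\sum_{n<T}\delta_{s_n}$ is admissible. In $\int\Gamma(m,a)\,\pi(da)$, the terms in $Q$ telescope to
$$Q(b^2)-\mathbb E\,Q(s_T)\ge\frac\rho b-\frac1R=\frac\rho{2b}.$$

For $a\ge b$ and $s\ge b^2$,
$$\min(a/s,s^{-1/2})\le b^{-1}\min(a^2/s,1)\le b^{-1}\min\big(\log_2(1+a^2/s),1\big).$$
These logarithms telescope before the last step, so the remaining terms total at most $C\rho'b^{-1}\log_2(8/\rho^2)$. Hence $\int\Gamma\,d\pi\ge\rho/(4b)$ for $\rho'=c\rho/\log(2/\rho)$.

The minimax theorem gives one $m$ with $\Gamma(m,a)>0$ for all $a\ge b$, and this persists for smaller $\rho'$. Since $\Phi$ is continuous, its minimizers exist and satisfy $|e|\le b$. ∎

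*Proof of Thm. 2(i).* For $0<\delta\le1/4$, set
$$\varphi(r)=-\int_0^\infty s^{-\delta}\big(Q_s(r)-Q_s(0)\big)\,ds.$$
Splitting the integral at $s=|r-r'|^2$ and using (3) gives
$$|\varphi(r)-\varphi(r')|\le C\delta^{-1}|r-r'|^{1-2\delta}.$$

The function $W(t)=\mathbb E\varphi(w+\sqrt tG)$ satisfies $W'(t)=-\int_0^\infty s^{-\delta}Q'(s+t)\,ds$. Replacing $s^{-\delta}$ by $t^{-\delta}$ gives $t^{-\delta}Q(t)$, with an error of at most
$$Ct^{-\delta-1/2}\int_0^\infty|u^{-\delta}-1|(1+u)^{-3/2}du\le C\delta\,t^{-\delta-1/2}.$$
Take $\delta=c\rho$. Then $W'(t)\ge\frac\rho2t^{-\delta-1/2}$ whenever $\sqrt t>\operatorname{rad}_\psi(P,\rho)$. For $|e|>2\operatorname{rad}_\psi(P,\rho)$ and $\rho'\le c\rho^2$, it follows that
$$\Phi(e)-\Phi(e/2)\ge\Big(\frac{3\rho}8-\frac{C\rho'}{\delta}\Big)|e|^{1-2\delta}>0.$$
Repeated halving and the continuity of $\Phi$ finish the proof. ∎

### A.3 The response of $\psi^*$

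For an integrable function $\nu$, define
$$S(\nu,t)=\int\nu\operatorname{div}(\gamma_t*\psi^*)=-\int\psi^*\cdot\nabla(\gamma_t*\nu).$$
Writing $\|\nabla\nu\|_1$ for the total variation, we have
$$|S(\nu,t)|\le C\min\big(\|\nabla\nu\|_1,\|\nu\|_1/\sqrt t\big).\tag{4}$$
For a probability density $\nu$, the margin is $aS(\nu,a^2)/\omega(\psi^*)$. We abbreviate $m_\ell(t)=\min(1,\ell/\sqrt t)$.

Our laws are built from two kinds of functions. A *scale* is a number $\ell=5^{-j}/8$ with $j\ge0$ an integer. For a scale $\ell$, let
$$n_\ell=\frac1{4\ell}\mathbf 1_{[-\ell,\ell]^2}*\mu,\qquad\text{so that }\int n_\ell=\ell\text{ and }\|\nabla n_\ell\|_1\le2.$$
For radial probability densities $U,V$, let
$$H[U,V](y)=\frac{y_2}{2\pi|y|^2}\int_{|y'|\le|y|}(U-V),\qquad\text{so that }\Delta H[U,V]=\partial_2(U-V).$$
By uniqueness of decaying solutions, $J*H[U,V]=H[J*U,J*V]$ for a radial probability measure $J$.

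We say that $U$ has *size* $\ell$ if $U\le6/\ell^2$ and $\int|y|U\le\ell$. A radial probability measure is *narrow* for $\ell$ if it is supported in the disc of radius $\ell/10$, or equals $\gamma_v$ with $0<v\le(\ell/10)^2$.

**Lemma 1.** *There are constants $c_1,C_1>0$ such that the following hold for every scale $\ell$ and every $t>0$.*

*(a) If $J$ is narrow for $\ell$, then*
$$c_1m_\ell(t)\le S(J*n_\ell,t)\le\Pr(\sqrt t|G_1|<2\ell).$$
*In the compactly supported case, also $S(J*n_\ell,t)\ge1-2\Pr(\sqrt t|G_1|\ge\ell/10)$.*

*(b) If $U,V$ have sizes $\ell$ and $\ell'\le\ell$, then*
$$S(H[U,V]*\mu,t)\ge c_1\log^+\frac{\ell}{\max(\ell',\sqrt t)}-C_1m_\ell(t).$$

*Proof.* Put $d_j=5^{-j}/4$. The first $j$ digits confine $X$ to an interval of length $2d_j$, whose endpoints lie in the support of $X$. Different intervals of generation $j$ are at least $6d_j$ apart. Hence $d'=1$ on the open stretch of length $3d_j$ to the right of each one.

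(a) The function $f(y)=\mathbb E\,d'(X+y)$ is odd, and $|f|\le1$. It equals $1$ on $(2d_j,3d_j)$ for every integer $j$. For negative $j$, this holds because $f=1$ beyond $2d_0$.

Moreover, $f\ge0$ on $(0,\infty)$. Indeed, suppose $2d_j<y\le2d_{j-1}$ with $j\ge1$. On the event $\xi_j=1$, which has probability $1/2$, the point $X+y$ lies to the right of the generation $j-1$ interval of $X$, at distance at most $2d_{j-1}$. There $d'=1$.

Let $\phi_t$ be the $N(0,t)$ density. For $y>0$,
$$f_t(y):=\mathbb Ef(y+\sqrt tG_1)=\int_0^\infty f(u)\,\phi_t(u-y)\big(1-e^{-2uy/t}\big)\,du.$$
The kernel is nonnegative, so $f_t(y)\le\Pr(\sqrt t|G_1|<y)$.

Write $\ell=2.5d_j$ and suppose $|y-\ell|\le\ell/10$. Since $f=1$ within $\ell/10$ of $y$, we have $f_t(y)\ge1-2\Pr(\sqrt t|G_1|\ge\ell/10)$. If $\sqrt t\le d_j$, integration over $(2d_j,3d_j)$ gives $f_t(y)\ge c$. Otherwise, choose an integer $i$ with $d_i\le\sqrt t<5d_i$. Integration over $(2d_i,3d_i)$ then gives $f_t(y)\ge c\ell/\sqrt t$.

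The second component of $\psi^*$ does not contribute to $S(J*n_\ell,t)$, because it and $J*n_\ell$ are both even in $r_2$. Thus $S(J*n_\ell,t)=\mathbb Ef_t(\ell+Z_1)$ with $Z\sim J$. For $J=\gamma_v$, this equals $f_{t+v}(\ell)$. This proves (a).

(b) Modulo 1, $5^jY$ has the law of $Y$, and $|Y|\le1/4$. So $c_Y=\mathbb E\cos(2\pi5^jY)$ is positive and independent of $j$. The first component of $\psi^*$ does not depend on $r_2$ and contributes nothing to the next expression. With $N_j=2\pi5^j$ and $u=s+t$,
$$S(\partial_2\gamma_s*\mu,t)=c_Y\sum_{j\ge0}N_j^2e^{-N_j^2u/2}\,\mathbb E\chi_j(X+\sqrt uG_1)\ge0.$$

If $u\le1$, choose $j$ with $5^{-j-1}<\sqrt u\le5^{-j}$. With probability at least $c$, the point $X+\sqrt uG_1$ lies between $d_j$ and $3d_j$ to the right of the generation $j$ interval of $X$. There $\chi_j=1$, so the sum is at least $c/u$. Since
$$H[\gamma_{\ell^2},\gamma_{\ell'^2}]=\tfrac12\int_{\ell'^2}^{\ell^2}\partial_2\gamma_s\,ds,$$
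integration proves the bound in (b) for this pair of Gaussians.

Now let $U$ have size $\ell$, and put $k(r)=\int_{|y|\le r}(U-\gamma_{\ell^2})$. Then $|k(r)|\le Cr^2/\ell^2$, and the first moments give $\int_0^\infty|k|\le C\ell$. Consequently,
$$\|H[U,\gamma_{\ell^2}]\|_1\le C\ell,\qquad\|\nabla H[U,\gamma_{\ell^2}]\|_1\le C\int_0^\infty|k(r)|\frac{dr}r+2\le C.$$
The same holds for $V$ with $\ell'$. By (4), replacing the Gaussians by $U,V$ changes $S$ by at most $Cm_\ell(t)$. ∎

This argument also gives $\|\nabla H[U,V]\|_1\le C(1+\log(\ell/\ell'))$.

### A.4 Three test densities

Let $B_\ell$ be the uniform density on the disc of radius $\ell/4$.

**Lemma 2.** *There are $\theta\in(0,1]$, a power $\Lambda$ of 5, and $c_2>0$ with the following property. Let $\ell$ be a scale, $\ell'=\ell/\Lambda$, and $0<\tau\le1$. Let $J,J'$ be radial probability measures supported in the disc of radius $\ell'/10$. Then*
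$$\begin{aligned}
\nu^1&=J*n_\ell,\\
\nu^2&=(1+\tau)J*n_\ell-J'*n_{\ell'},\\
\nu^3&=J*n_\ell-2J'*n_{\ell'}+\theta H[J*B_\ell,J'*B_{\ell'}]*\mu
\end{aligned}$$
*are nonnegative, have mass in $[\ell/2,2\ell]$, and satisfy $\|\nabla\nu^i\|_1\le C$. For all $t>0$,*
$$S(\nu^1,t)\ge c_2m_\ell(t),\qquad S(\nu^2,t)\ge c_2\tau m_\ell(t),\qquad S(\nu^3,t)\ge c_2m_\ell(t).$$
*The statements about $\nu^1$ and $\nu^3$ also hold for $J=\gamma_v$ and $J'=\gamma_{v'}$ with $v'<v\le(\ell'/10)^2$.*

*Proof.* The generation $j$ cells of $\mu$ have mass $6^{-j}$, diameter at most $5^{-j}$, and mutual distance at least $5^{-j}/2$. So a disc of radius $u\le1$ centered on $\operatorname{supp}\mu$ has mass comparable to $u^q$, where $q=\log6/\log5>1$.

Let $\mathcal N$ be the closed $\ell/2$-neighborhood of $\operatorname{supp}\mu$. For $J$ narrow for $\ell$, we have $J*n_\ell\ge c\ell^{q-1}$ on $\mathcal N$. We claim that
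$$|H[J*B_\ell,V]*\mu|\le C_2\,J*n_\ell\tag{5}$$
whenever $V$ is supported in the disc of radius $\ell/2$.

On $|y|\le\ell/2$, use $|H(y)|\le1/(2\pi|y|)$. Since $q>1$, this part contributes at most $C\ell^{q-1}\mathbf 1_{\mathcal N}$. On $|y|>\ell/2$, $H$ vanishes unless $J=\gamma_u$ is Gaussian. In that case,
$$|H(y)|\le\frac{e^{-(|y|-\ell/4)^2/2u}}{\pi\ell}\le\frac2{4\ell}\big(\gamma_u*\mathbf 1_{[-\ell,\ell]^2}\big)(y).$$
For the last inequality, integrate over the disc of radius $\ell/8$ centered at $3\ell y/(8|y|)$. This proves (5).

Fix $\theta=\min(1,1/(2C_2),c_1/(4C_1))$, and then take $\Lambda$ large. For compactly supported $J'$, we have $J'*n_{\ell'}\le C\ell'^{\,q-1}\mathbf 1_{\mathcal N}\le\frac14J*n_\ell$. This gives nonnegativity. In the Gaussian case, factor out $\gamma_{v'}$ and apply the same argument to $(J,J')=(\gamma_{v-v'},\delta_0)$. The mass bounds hold because $\int H=0$. The variation bounds follow from Sec. A.3.

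Write $S_1=S(J*n_\ell,t)$ and $S_1'=S(J'*n_{\ell'},t)$. By Lemma 1, $S_1\ge c_1m_\ell(t)$ and
$$S(\nu^3,t)\ge\tfrac34c_1m_\ell(t)-2S_1'+\theta c_1\log^+\frac\ell{\max(\ell',\sqrt t)}.$$

*Case 1: $\sqrt t\ge\Lambda^{-1/2}\ell$.* Here $S_1'\le2\ell'/\sqrt t\le2\Lambda^{-1/2}m_\ell(t)\le c_1m_\ell(t)/8$.

*Case 2: $\sqrt t<\Lambda^{-1/2}\ell$.* The logarithmic term is at least $\frac12\theta c_1\log\Lambda\ge2\ge2S_1'$. Put $x=\ell/(10\sqrt t)$ and $y=2\ell'/\sqrt t$. For large $\Lambda$ we have $x-y\ge2$, so $\Pr(|G_1|\ge x)\le e^{-2}\Pr(|G_1|\ge y)$. In the compactly supported case, Lemma 1(a) therefore gives $S_1\ge S_1'$.

In both cases, $S(\nu^3,t)\ge\frac12c_1m_\ell(t)$. For compactly supported $J,J'$, also $S(\nu^2,t)\ge\tau S_1$. ∎

### A.5 A necessary condition on accurate penalties

Fix a radial Schwartz probability density $\kappa$ with compactly supported Fourier transform and $\int|y|\kappa=1/2$. It can be obtained by squaring the Fourier transform of a radial bump and rescaling. Put $\kappa_\sigma(y)=\sigma^{-2}\kappa(y/\sigma)$. For Schwartz $\nu$, write $\langle\Delta\varphi,\nu\rangle=\int\varphi\,\Delta\nu$ and $\langle\partial_2\varphi,\nu\rangle=-\int\varphi\,\partial_2\nu$.

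**Lemma 3.** *There is $c_0\in(0,1/4]$ with the following property. Let $\Theta$ be a finite convolution of dilates of $\kappa$, one of which is $\kappa_\sigma$. Let $L$ be the diameter of the range of $\nabla(\varphi*\Theta)$. Suppose that $\nu$ is a compactly supported probability density and that $\operatorname{err}_\varphi(\Theta*\nu,\rho)\le b$, where $\rho>0$ and $0<b\le c_0\sigma$. Then $0<L<\infty$, $|\Delta(\varphi*\Theta)|\le CL/\sigma$, and*
$$\max_{0\le t\le16b^2}\langle\Delta\varphi,\gamma_t*\Theta*\nu\rangle\ge\frac{\rho L}{32b}.$$

*Proof.* Put $\tilde\varphi=\varphi*\Theta$ and $v=\nabla\tilde\varphi-\nabla\tilde\varphi(0)$. If $L=0$, then $\tilde\varphi$ is affine, and independent outliers with law $\Theta$ make $\Phi$ constant. So $L>0$.

Fix a Schwartz function $\zeta$ whose Fourier transform equals 1 on the support of $\hat\kappa$. Then $D^2\tilde\varphi=v*\nabla\zeta_\sigma$, which gives the Laplacian bound.

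Choose $m$ with $v(r)=o(|r|^m)$ at infinity. For small $\varepsilon>0$, let $r_+$ maximize $|v(r)|(1+\varepsilon|r|)^{-m}$, and put $L'=|v(r_+)|$. As $\varepsilon\to0$, $L'\to\sup|v|\ge L/2$. For $r\in\{0,r_+\}$, maximality gives $|v(r+y)|\le L'(1+\varepsilon|y|)^m$. Hence, once $\varepsilon$ is small enough,
$$\|D^2\tilde\varphi(r+y)\|\le CL'\sigma^{-1}(1+\varepsilon|y|)^m$$
with $C$ absolute.

Fix a unit vector $u\in\mathbb R^p$. Let $r(A)=r_+$ if $Au\cdot v(r_+)<0$, and $r(A)=0$ otherwise. The adversary takes $z$ to be $r(A)$ plus independent noise with law $\Theta$. The outlier cost $\Psi(e)=\mathbb E\tilde\varphi(Ae+r(A))$ has $\partial_u\Psi(0)=-L'/\sqrt{2\pi}$. For small $\varepsilon$ and $|e|\le\sigma$, the Hessian bound gives $|\partial_u\Psi(e)-\partial_u\Psi(0)|\le CL'|e|/\sigma$. If $c_0$ is small, then $\partial_u\Psi\le-L'/4$ on $|e|\le4b$.

Let $e$ be a global minimizer of $\Phi$, so $|e|\le b$. The point $e'=e+3bu$ satisfies $2b\le|e'|\le4b$. The inlier cost at $e$ is $W(|e|^2)$, where $W(t)=\int\varphi\,(\gamma_t*\Theta*\nu)$. From $\Phi(e')\ge\Phi(e)$, we get
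$$W(|e'|^2)-W(|e|^2)\ge3\rho bL'/4.$$
So some $t\le16b^2$ has $2W'(t)\ge3\rho L'/(32b)$. Finally, $2W'(t)=\langle\Delta\varphi,\gamma_t*\Theta*\nu\rangle$ is continuous in $t$ and independent of $\varepsilon$. Letting $\varepsilon\to0$ gives the inequality and the finiteness of $L$. ∎

### A.6 Proof of Thm. 1(ii)

Take $\ell=1/8$ and
$$\nu=8\big(n_\ell+\theta H[B_\ell,B_\rho]*\mu\big),\qquad P=\kappa_\rho*\nu.$$
By (5), $\nu$ is a probability density.

*The field.* The mass of $\kappa_\rho$ outside the disc of radius $\ell/10$ tends to zero with $\rho$. So Lemma 1(a) and (4) give $S(\kappa_\rho*n_\ell,t)\ge\frac34c_1m_\ell(t)$ for small $\rho$. The densities $\kappa_\rho*B_\ell$ and $\kappa_\rho*B_\rho$ have sizes $\ell$ and $\rho$. Lemma 1(b) now yields
$$M_{\psi^*}(P,a)\ge ca\log^+\frac{\ell}{\max(\rho,a)}+c\min(a,1)\ge c\log(1/\rho)\min(a,\rho).$$
For the last step, use the first term when $a\le\sqrt\rho$ and the second otherwise.

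*The penalty.* Suppose $\operatorname{err}_\varphi(P,\rho)\le b$ with $0<b\le c_0\rho$, and apply Lemma 3 with $\Theta=\kappa_\rho$. We have
$$\Delta\nu=8\operatorname{div}\nabla n_\ell+8\theta\,\partial_2(B_\ell-B_\rho)*\mu.$$
Integration by parts gives $\langle\Delta\varphi,\gamma_t*P\rangle\le8(2L+\theta L)\le24L$ for all $t$. Therefore $b\ge\rho/768$.

*The grid.* Let $\psi^n$ consist of the cell averages of $\psi^*$ on the grid of mesh $2^{-n}$ in $[-n,n]^2$, and let it equal $(\operatorname{sgn}r_1,0)$ elsewhere. Then $\omega(\psi^n)\le\omega(\psi^*)$. The difference $\psi^n-\psi^*$ is bounded, vanishes for $|r_1|>2$, and tends to zero almost everywhere.

The numerator of the margin changes in absolute value by $a\,|\int(\psi^n-\psi^*)\cdot\nabla(\gamma_{a^2}*P)|$. The integral tends to zero uniformly for bounded $a$, because these gradients form a relatively compact subset of $L^1$. For every $n$, the change is also at most
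$$C\,\mathbb E\big[|G|\mathbf 1\{|w_1+aG_1|\le2\}\big]\le C/\sqrt a.$$
Thus the margin bound holds for $\psi^n$, with half the constant, when $n$ is large. ∎

### A.7 Proof of Thm. 3

We first record identities that will also serve for Thm. 2(ii). Let $\ell_k=\Lambda^{-k}/8$, and let $J_0,\dots,J_{K+1}$ be radial Schwartz probability densities. Define $\nu_k^i$ by the formulas of Lemma 2 with $(\ell,J,J')=(\ell_k,J_{k-1},J_{k+1})$. Put
$$b_k=\langle\Delta\varphi,J_{k-1}*J_k*n_{\ell_k}\rangle,\qquad
a_k=\langle\partial_2\varphi,J_{k-1}*J_k*B_{\ell_k}*\mu\rangle.$$
Because convolutions commute, for $1\le k\le K$,
$$\begin{aligned}
\langle\Delta\varphi,J_k*\nu_k^1\rangle&=b_k,\\
\langle\Delta\varphi,J_k*\nu_k^2\rangle&=(1+\tau)b_k-b_{k+1},\\
\langle\Delta\varphi,J_k*\nu_k^3\rangle&=b_k-2b_{k+1}+\theta(a_{k+1}-a_k).
\end{aligned}\tag{6}$$
If the first and third quantities are nonnegative for all these $k$, summing the third gives
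$$\bar b_k:=\sum_{j=1}^kb_j\le2b_1+\theta(a_k-a_1)\qquad(1\le k\le K).\tag{7}$$

Now let $\varphi$ be Lipschitz and non-affine, and let $L>0$ be the diameter of the range of $\nabla\varphi$. Take $K>5/\rho'$ and $J_k=\gamma_{\sigma_k^2}$ with $\sigma_k=\ell_{k+2}/10$. By Lemma 2, the normalized densities $\nu_k^1,\nu_k^3$ are noise laws on which $\psi^*$ has margin at least $c\min(a/\ell_k,1)$.

Suppose that $\nabla\varphi$ has margin greater than $\rho'$ at distance $\sigma_k$ on both laws, for every $1\le k\le K$. Then
$$\langle\Delta\varphi,J_k*\nu_k^i\rangle\ge\rho'\,\omega(\nabla\varphi)\frac{\ell_k}{2\sigma_k}\ge\rho'L\qquad(i=1,3).$$
On the other hand, $b_1\le L\|\nabla n_{\ell_1}\|_1\le2L$ and $|a_K-a_1|\le L$. So (7) gives $K\rho'L\le5L$, a contradiction. One of these laws therefore has
$$\operatorname{rad}_{\nabla\varphi}(P,\rho')\ge\sigma_k=\ell_k/(10\Lambda^2).\qquad∎$$

### A.8 Proof of Thm. 2(ii)

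Set $x=\rho'/160$, $\tau=\sqrt{x/3}$, and $K=\lceil4/x\rceil+2$. With $\alpha\in(0,1]$ to be chosen, put
$$\sigma_k=\alpha\ell_k,\qquad\Theta_k=\kappa_{\sigma_k}*\kappa_{\sigma_{k+1}}*\cdots*\kappa_{\sigma_{K+1}}\qquad(0\le k\le K+1).$$
Let $L_k$ be the diameter of the range of $\nabla(\varphi*\Theta_k)$. For $1\le k\le K$, let $\mathcal C_k$ be the convex set of compactly supported probability densities $\nu$ such that
$$M_{\psi^*}(\Theta_k*\nu,a)\ge\tfrac18c_2\tau\min(a/\ell_k,1)\quad\text{for all }a>0.$$

*Step 1: truncation.* Fix $1\le k\le K$. Let $J$ be $\Theta_j$ with $j\ge k-1$, possibly convolved with a mixture of Gaussians $\gamma_t$ with $t\le\sigma_j^2$. By Minkowski's inequality and a geometric sum, its $m$th absolute moment is at most $C_m(\alpha\ell_k)^m$. Let $J^\circ$ be $J$ conditioned on the disc of radius $\ell_{k+1}/20$. For small $\alpha$,
$$\int(1+|y|/\ell_k)\,|J-J^\circ|\le\varepsilon:=C_m'\alpha^m.\tag{8}$$
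Fix an integer $m\ge1/\eta$ and take $\alpha=c_\eta'(\rho')^\eta$. By choosing $c_\eta'$ small, we can make $\varepsilon/\rho'$, and hence $\varepsilon/\tau$, smaller than any required absolute constant.

*Step 2: the test densities lie in $\mathcal C_k$.* Let $\nu$ be one of the functions of Lemma 2 at scale $\ell_k$, with $J,J'$ supported in the disc of radius $\ell_{k+1}/20$. Then $\Theta_k^\circ*\nu$ is again of the form covered by that lemma. By (4) and (8),
$$S(\Theta_k*\nu,t)\ge(c_2\tau-C\varepsilon)m_{\ell_k}(t)\ge\tfrac12c_2\tau\,m_{\ell_k}(t).$$
Since $\int\nu\le2\ell_k$ and $\omega(\psi^*)\le2$, the normalization of $\nu$ belongs to $\mathcal C_k$. In particular, $\mathcal C_k$ is nonempty.

*Step 3: a common smoothing at each scale.* Suppose, for a contradiction, that
$$\operatorname{err}_\varphi(\Theta_k*\nu,\rho')\le c_0\sigma_k\quad\text{for all }1\le k\le K\text{ and }\nu\in\mathcal C_k.\tag{9}$$
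Lemma 3 gives $0<L_k<\infty$ for these $k$. Together with the minimax theorem, it also gives a probability $\pi_k$ on $[0,\sigma_k^2]$ such that $J_k=\Theta_k*\int\gamma_t\,\pi_k(dt)$ satisfies
$$\langle\Delta\varphi,J_k*\nu\rangle\ge\frac{\rho'L_k}{8\sigma_k}\quad\text{for all }\nu\in\mathcal C_k.\tag{10}$$
Set $J_0=\Theta_0$ and $J_{K+1}=\Theta_{K+1}$, and form $\nu_k^i$, $a_k$, and $b_k$ as in Sec. A.7.

Let $\tilde\nu_k^i$ be the corresponding function built from $J_{k-1}^\circ$ and $J_{k+1}^\circ$. The formula for $H$ gives $\|H[U,V]\|_1\le\int|y||U-V|$. So (8) implies $\|\nu_k^i-\tilde\nu_k^i\|_1\le C\varepsilon\ell_k$.

By Step 2, (10) applies to the normalization of $\tilde\nu_k^i$, whose mass is at least $\ell_k/2$. The Laplacian bound in Lemma 3 controls the difference. Thus, for $i=1,2,3$,
$$\langle\Delta\varphi,J_k*\nu_k^i\rangle\ge\frac{\rho'L_k}{16\alpha}-\frac{C\varepsilon L_k}{\alpha}\ge\frac{\rho'L_k}{32}.\tag{11}$$

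*Step 4: the inequalities are inconsistent.* By (6) and (11), $b_k>0$ for $1\le k\le K$, and (7) holds. Since $\Theta_k$ is a convolution factor of $\Theta_1$, both $a_1$ and $a_k$ are averages of $\partial_2(\varphi*\Theta_k)$. For the same reason, $b_1\le2L_k$. Hence $\bar b_k\le5L_k$. The second line of (6) and (11) now give
$$b_{k+1}\le(1+\tau)b_k-x\,\bar b_k.$$

We finish with the classical Riccati substitution. For $1\le k<K$, put $y_k=b_k/\bar b_k\in(0,1]$ and $u=b_{k+1}/\bar b_k$. Then $0<u\le(1+\tau)y_k-x\le2$, so
$$y_k\ge(1-\tau)u+\frac x2,\qquad y_{k+1}=\frac u{1+u}\le u-\frac{u^2}3.$$
Subtracting gives
$$y_k-y_{k+1}\ge\frac x2-\tau u+\frac{u^2}3\ge\frac x2-\frac{3\tau^2}4=\frac x4.$$
Therefore $y_K\le1-(K-1)x/4<0$, which contradicts $b_K>0$.

So (9) fails. Some law $P=\Theta_k*\nu$ with $\nu\in\mathcal C_k$ satisfies $\operatorname{err}_\varphi(P,\rho')>c_0c_\eta'(\rho')^\eta\ell_k$. The definition of $\mathcal C_k$ supplies the required margin, with $\ell=\ell_k$. ∎
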